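# A SHORT PROOF OF THE NICOLERIS–WALKER CRITERION FOR HELLINGER CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent and identically distributed data, Nicoleris and Walker (2003) showed that the running average of a sequence of density estimates is almost surely Hellinger consistent if the average square root of the one-step-ahead likelihood ratios tends to one almost surely. Their proof rests on the strong law for martingales. We prove the same theorem with a telescoping sum and the Cauchy–Schwarz inequality. No law of large numbers, martingale convergence theorem or passage to a subsequence is needed.

*AMS 2000 subject classifications.* Primary 62G07; Secondary 62G20, 60F15.

*Keywords.* Almost sure convergence, density estimation, Hellinger consistency, telescoping sum.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent observations with common density $f_0=f(\cdot\,;\theta_0)$, a member of a family $f_\theta=f(\cdot\,;\theta)$, $\theta\in\Theta$, of densities with respect to a $\sigma$-finite measure. The parameter space is arbitrary. Take a constant $T_0$ and estimates $T_n=T_n(X_1,\ldots,X_n)$, with the usual understanding that $f(x;T_n)$ is jointly measurable in $x$ and the data, and put

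$$f^n(x)=\frac1n\sum_{i=1}^n f(x;T_{i-1}),\qquad J_i=\sqrt{\frac{f(X_i;T_{i-1})}{f_0(X_i)}}.$$

The ratio is well defined almost surely (*a.s.*). We write $H$ for the Hellinger distance and

$$h(f,f_0)=\frac12H^2(f,f_0)=\frac12\int\left(\sqrt f-\sqrt{f_0}\right)^2=1-\int\sqrt{ff_0}.$$

Our aim is a short, self-contained proof that $n^{-1}\sum_{i=1}^nJ_i\to1$ *a.s.* implies $H(f^n,f_0)\to0$ *a.s.*

This is Theorem 1 of Nicoleris and Walker (2003); for Bayesian predictive densities see Walker (2003, 2004). They centre each $J_i$ at its conditional mean and use the convexity of $h$, and we take both steps from them. The difficulty is to show that the centred sums are $o(n)$ almost surely. For this they quote the martingale strong law (Loève, 1963, p. 387). Its usual proof has three stages: a maximal or upcrossing inequality, the almost sure convergence of a weighted martingale, and Kronecker's lemma.

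A more elementary route is the strong law of Rajchman (1932) for uncorrelated variables with bounded variances. There one applies Chebyshev's inequality and the Borel–Cantelli lemma along the perfect squares, and then controls the gaps between them. For non-negative summands the gaps can be handled by monotonicity, as in Etemadi (1981). The recent short proofs of Curien (2022) and Diskin and Kireeva (2026) concern independent and identically distributed summands, which the $J_i$ in general are not.

The argument here treats every $n$ at once, by telescoping the *square* of the centred sum. The inequality used is a discrete form of $u(t)^2\le2\int_0^t|uu'|$, valid for smooth $u$ with $u(0)=0$. This is a classical device of Sobolev type, familiar from Gallagher's (1967) proof of the large sieve.

Section 2 contains the whole proof. Section 3 recovers some further results of Nicoleris and Walker in the same way, and Section 4 gives an example.

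## 2. THE RESULT

We need one lemma.

LEMMA 1. *Let $Y_1,Y_2,\ldots$ be real random variables with $E(Y_i^2)\le1$ and $E(Y_iY_j)=0$ for $i\ne j$, and let $S_n=Y_1+\cdots+Y_n$. There is an a.s. finite random variable $W$ such that $S_n^2\le n^{7/4}\,W$ for all $n$.*

PROOF. Put $S_0=0$ and $W=2\sum_{i=1}^\infty i^{-7/4}|S_iY_i|$. Summing the identity $S_i^2-S_{i-1}^2=2S_iY_i-Y_i^2$ gives

$$S_n^2\le2\sum_{i=1}^n|S_iY_i|\le n^{7/4}\,W.$$

Since $E(S_i^2)=\sum_{j\le i}E(Y_j^2)\le i$, the Cauchy–Schwarz inequality gives $E|S_iY_i|\le i^{1/2}$. The terms of $W$ are non-negative, so $E(W)\le2\sum_i i^{-5/4}<\infty$, and $W$ is finite *a.s.* □

THEOREM 1 (Nicoleris and Walker, 2003). *Let $X_1,X_2,\ldots$ be independent with density $f_0$, and let $T_0,T_1,\ldots$ be any sequence of estimates as in Section 1. If*

$$\frac1n\sum_{i=1}^n\sqrt{\frac{f(X_i;T_{i-1})}{f_0(X_i)}}\to1\quad a.s.,\tag{1}$$

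*then $H(f^n,f_0)\to0$ a.s.*

PROOF. Let $\mathcal F_i=\sigma(X_1,\ldots,X_i)$. As $X_i$ has density $f_0$ and is independent of $\mathcal F_{i-1}$,

$$\rho_i:=E(J_i\mid\mathcal F_{i-1})=\int\sqrt{f_{T_{i-1}}f_0},\qquad E(J_i^2\mid\mathcal F_{i-1})=\int_{\{f_0>0\}}f_{T_{i-1}}\le1.$$

Hence $Y_i=J_i-\rho_i$ satisfies $E(Y_i^2)\le E(J_i^2)\le1$, and $E(Y_iY_j)=E\{Y_jE(Y_i\mid\mathcal F_{i-1})\}=0$ for $j<i$. By the concavity of the square root, and then Lemma 1,

$$0\le h(f^n,f_0)\le1-\frac1n\sum_{i=1}^n\rho_i=1-\frac1n\sum_{i=1}^nJ_i+\frac{S_n}{n}\le1-\frac1n\sum_{i=1}^nJ_i+\frac{\sqrt W}{n^{1/8}}.\tag{2}$$

Under (1) the right-hand side tends to zero *a.s.* □

The reason for squaring is as follows. The absolute increments of $S_i$ up to time $n$ have expected total at most $n$, which just fails to give $S_n=o(n)$. Those of $S_i^2$ have expected total $O(n^{3/2})$, while only $S_n^2=o(n^2)$ is required. A sum of absolute values increases with $n$, so there are no oscillations left to control. Any exponent strictly between $3/2$ and $2$ could replace $7/4$.

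We claim no novelty for the statement of Lemma 1. Its consequence $S_n/n\to0$ is Rajchman's theorem, and better rates follow from the Rademacher–Menshov theorem. Its merit here is the brevity of the proof.

The parameter plays no part in the argument. Thus $f_{T_n}$ may be any density estimate depending measurably on $X_1,\ldots,X_n$, and $f_0$ need not belong to the model.

## 3. CONSEQUENCES OF THE PROOF

The following conclusions are due to Nicoleris and Walker (2003), who obtain them from the martingale strong law. Lemma 1 suffices for each. All limits are almost sure.

### *3.1. An equivalent form of the condition*

Since $\rho_i=1-h(f_{T_{i-1}},f_0)$, Lemma 1 gives

$$\left|\frac1n\sum_{i=1}^nJ_i-1+\frac1n\sum_{i=1}^nh(f_{T_{i-1}},f_0)\right|\le\frac{\sqrt W}{n^{1/8}}.$$

So (1) is equivalent to $n^{-1}\sum_{i=1}^nh(f_{T_{i-1}},f_0)\to0$. Because $h\ge0$, it is also equivalent to $\liminf_n n^{-1}\sum_{i=1}^nJ_i\ge1$.

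### *3.2. Kullback–Leibler consistency*

Write $D(f,f_0)=\int f_0\log(f_0/f)$ and $K_i=\log J_i^2$. Suppose the $K_i$ are square integrable, with $\operatorname{Var}(K_i)\le\sigma^2$ for some $\sigma>0$. As $E(K_i\mid\mathcal F_{i-1})=-D(f_{T_{i-1}},f_0)$, Lemma 1 applies to $Y_i=\{K_i+D(f_{T_{i-1}},f_0)\}/\sigma$. By convexity there is then an *a.s.* finite $W'$ with

$$D(f^n,f_0)\le\frac1n\sum_{i=1}^nD(f_{T_{i-1}},f_0)\le-\frac1n\sum_{i=1}^nK_i+\frac{\sigma\sqrt{W'}}{n^{1/8}}.$$

If also $n^{-1}\sum_{i=1}^nK_i\to0$, it follows that $D(f^n,f_0)\to0$.

### *3.3. Robustness*

Now drop the moment assumption, allow $f_0$ to lie outside the model, and suppose that $\liminf_n n^{-1}\sum_{i=1}^nK_i\ge-\delta$ for some $\delta\ge0$. The arithmetic–geometric mean inequality gives $\liminf_n n^{-1}\sum_{i=1}^nJ_i\ge e^{-\delta/2}$. Inequality (2) does not depend on (1), so

$$\limsup_n h(f^n,f_0)\le1-e^{-\delta/2}.$$

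## 4. ILLUSTRATION

An artificial example shows that $f^n$ cannot be replaced by $f_{T_n}$ in Theorem 1. Let $f_\theta$ be the $N(\theta,1)$ density, so that

$$h(f_\theta,f_0)=1-\exp\{-(\theta-\theta_0)^2/8\}.$$

Take $T_0=0$. For $n\ge1$, let $T_n=\bar X_n+1$ if $n$ is a perfect square and $T_n=\bar X_n$ otherwise, where $\bar X_n$ is the sample mean.

Lemma 1 with $Y_i=X_i-\theta_0$ gives $\bar X_n\to\theta_0$ *a.s.* Hence, almost surely, $h(f_{T_n},f_0)$ tends to $1-e^{-1/8}$ along the squares and to zero along the other integers. The squares have density zero and $h\le1$, so $n^{-1}\sum_{i=1}^nh(f_{T_{i-1}},f_0)\to0$ *a.s.*, and (1) holds by Section 3.1. Thus $f^n$ is Hellinger consistent although $f_{T_n}$ is not.
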